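# Predictability Tests with Finite Sample Level and Optimal Local Power under Serial Dependence, Endogeneity and Unknown Persistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs tests of predictability whose level holds at every sample size when shocks are serially dependent, predictors are endogenous and their persistence is unknown. The predictand may be any random sequence. The predictors may have unit roots and drifts, may respond linearly to $q$ lags of the predictand, and are otherwise driven by an arbitrary stationary process. The level requires no moment, mixing or ergodicity condition. For stationary and nearly stationary predictors, a closed-form test attains the Gaussian power envelope, even when $q$ is within a logarithmic factor of the sample size $n$. For a nearly integrated predictor, a second test detects slopes of the optimal order $1/n$. Two converse results show that no test has power once $q\ge n/2$, and that near a unit root this robustness necessarily costs power at small significance levels.

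## 1. Introduction

A test of predictability must cope with three features of economic data at once. Predictors are persistent to an unknown degree, their shocks are correlated with those of the predictand, and both sets of shocks are serially dependent. Pitarakis (2025) addresses all three by randomizing the Wald statistic with Bernoulli weights, which avoids long-run variance estimation and tolerates drifts in the predictors. That solution leaves three gaps. Its guarantee is asymptotic. It excludes stationary endogenous predictors when the errors are serially correlated. And it detects a predictor with root $1-c/n^{\alpha}$ only at slopes of order $n^{-(1+2\alpha)/4}$, whereas the least squares order is $n^{-(1+\alpha)/2}$. Can a test be valid in finite samples, with no model for the serial dependence, and still be efficient?

Existing methods deliver parts of this. The IVX approach of Phillips and Magdalinos (2009) and Kostakis, Magdalinos and Stamatogiannis (2015) is asymptotic and loses the rate $n$ at a unit root. Finite sample methods allowing for feedback restrict the serial dependence, through independent Gaussian errors (Jansson and Moreira, 2006), a zero conditional median (Campbell and Dufour, 1995) or a parametric VAR (Dufour and Jouini, 2006). Recent Granger causality tests, such as that of Shi and Shah (2026) and the shifted block bootstrap of arXiv:2612.29000, are calibrated asymptotically. Preinerstorfer and Pötscher (2016) show that conventional autocorrelation robust tests can have size one even with fixed regressors.

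Closest to this paper are the time-shift tests of Harris (2020) and Yuan and Shou (2024). They are valid under stationarity alone, but they are conservative by a factor of about two and they test complete independence. An endogenous predictor violates that null even when it predicts nothing.

We give an affirmative answer when the endogeneity is linear. Our tests have finite sample level over a class containing every nonexplosive VAR predictor with such endogeneity, whatever the law of the predictand. With any fixed number of stationary or nearly stationary predictors, the first test has the largest local noncentrality that a valid test can have. With a nearly integrated predictor, the second test has the optimal rate.

No external randomization is needed, because the part of the predictor that is unrelated to the predictand plays the role of the Bernoulli weights. We condition on the predictand, remove its feedback exactly by a long autoregression, and use distant lags of the predictor as placebos. Several ingredients are borrowed. Reversing the regression is due to Sims (1972), and prewhitened cross-correlations to Haugh (1976). Weights orthogonal to shifted nuisance regressors appear in Lei and Bickel (2021), and our counting lemma is a one-sided variant of that of Harris (2020). The contribution is the exact treatment of feedback through unknown dynamics, together with the matching power bounds.

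Section 2 introduces the null hypothesis and the tests, and Section 3 establishes their level. Section 4 derives local power and its upper bound. Section 5 discusses tuning and the limits of robustness, and Section 6 concludes. Proofs are in the appendix.

## 2. Modelling Environment and Test Statistics

### 2.1 Modelling Environment

We observe a scalar $y_t$ and a $p$-vector $x_t$ for $t=1,\dots,n$. The motivating model is

$$y_t=\mu+\beta^\top x_{t-1}+u_t,\qquad x_t=\varphi+Ax_{t-1}+v_t,\qquad v_t=\sum_{i=0}^{\bar q}\pi_iu_{t-i}+e_t. \tag{1}$$

Here $A$ has no eigenvalue outside the closed unit disc, and $\{e_t\}$ is strictly stationary and independent of $\{u_t\}$. The $\pi_i$ carry the endogeneity. The sequence $\{u_t\}$ is unrestricted.

We control the level over a class larger than (1) with $\beta=0$. Let $B$ be the lag operator and let $z_t$ be an observed vector containing $y_t$. The leading case is $z_t=y_t$. Fix integers $q\ge d\ge1$.

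**Assumptions A.** *There are a real polynomial $a(\zeta)=\prod_{i=1}^d(1-r_i\zeta)$ with $|r_i|\le1$, matrices $\Pi_0,\dots,\Pi_q$ and a process $\{w_t\}_{t\in\mathbb Z}$ with the following properties.*

***(A1)** $a(B)x_t=\sum_{i=0}^q\Pi_iz_{t-i}+w_t$ for $q<t\le n$.*

***(A2)** Conditionally on $z_1,\dots,z_n$, the process $\{w_t\}$ is strictly stationary.*

The null hypothesis $\mathcal H(d,q)$ is the set of laws satisfying Assumptions A. It restricts neither the law of $\{z_t\}$ nor the initial values of $x_t$.

Multiplying the second equation in (1) by the adjugate of $I_p-AB$ shows that (1) with $\beta=0$ lies in $\mathcal H(p,q)$ for $q\ge\max(p,\bar q+p-1)$. Constants are absorbed in $w_t$. If $A$ is diagonal, each single predictor also satisfies Assumptions A with $d=1$.

**Remark 1.** This null contains the form of Granger non-causality used by Sims (1972). The predictor may be correlated with future values of $y_t$ through the past of $y_t$. In particular, a stationary endogenous predictor with serially correlated errors is covered.

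**Remark 2.** To test a subset of predictors, place the others in $z_t$. With diagonal $A$, Assumptions A then hold under the subvector null if the shocks to the tested predictors are a finite distributed lag of all other shocks plus an independent stationary term. Known nonlinear transformations of $y_t$ may also be placed in $z_t$.

### 2.2 Test Statistics

Fix a level $\tau\in(0,1/2)$.

*The placebo test $\psi_1$.* Choose integers $m,\ell\ge1$ and a threshold $\kappa>0$, and set

$$J=(d+2)m-1,\qquad K=q+(d+2)m\ell .$$

Let $\hat\varepsilon_t$, $t\in\mathcal I=\{K+1,\dots,n\}$, be the least squares residuals from regressing $y_t$ on a constant and $z_{t-1},\dots,z_{t-K}$. For $0\le j\le J$ define

$$T_j=\sum_{t\in\mathcal I}\hat\varepsilon_t\,x_{t-1-j\ell},\qquad S_j=\hat\Omega^{-1/2}T_j,\qquad \hat\Omega=\frac1m\sum_{l=1}^mT_lT_l^\top. \tag{2}$$

The statistic of interest is $S_0$, and the others are placebos. Their departure from white noise is measured by $\eta=\eta_1+\eta_2$, where

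$$\eta_1=\max_{0\le j<m}\Big\|\frac1m\sum_{l=1}^mS_{j+l}S_{j+l}^\top-I_p\Big\|,\qquad 
\eta_2=(2^d-1)\max_{0\le j\le J-m}\ \max_{\zeta\in\mathbb C,\,|\zeta|=1}\Big\|\frac1m\sum_{l=1}^m\zeta^lS_{j+l}\Big\|.$$

Norms are Euclidean or spectral. The test rejects when $K<n$, $\hat\Omega$ is nonsingular, $\eta<1$, and

$$\|S_0\|>\kappa+(1+\kappa)\eta,\qquad \#\{0\le j<m:\ \|S_j\|>\kappa-(1+\kappa)\eta\}\le\tau m. \tag{3}$$

For a scalar predictor, the one-sided version replaces $\|S_j\|$ by $S_j$ in (3).

The long autoregression does not remove feedback that reaches $x_t$ through its unknown roots. The term $\eta_2$ is an observable bound on the filter correction that would remove it, valid for all admissible roots at once.

*The block test $\psi_2$.* This test is for a scalar predictor and $d=1$. Given an integer $M\ge1$, put $N=9M^2$ and $L=\lfloor n/N\rfloor$, and let block $j$ be $\{(j-1)L+1,\dots,jL\}$. Let $H_{jt}$ equal $1$ on block $j$, $-1$ on block $j-1$ and $0$ elsewhere. For any series $f$ write $\nabla_jf=\sum_tH_{jt}f_t$. With $\mathcal J=\{3M+3,\dots,N-3M\}$, define

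$$g_t=\sum_{j\in\mathcal J}(\nabla_jy,\ \nabla_{j+1}y)^\top H_{jt}\in\mathbb R^2 .$$

Let $\mathcal I_M$ be the union of blocks $3M+2,\dots,N-3M$. Over $t\in\mathcal I_M$, regress $g_t$ on a constant and on $z_{t-3sL-i}$ for $|s|\le M$ and $0\le i\le q$. Call the residuals $\hat g_t$ and set

$$V_s(r)=\sum_{t\in\mathcal I_M}\hat g_t\,(x_{t-3sL}-rx_{t-3sL-1}). \tag{4}$$

We reject at scale $M$ if $\|V_0(r)\|>\|V_s(r)\|$ for all $0<|s|\le M$ and all $r\in[-1,1]$. These are finitely many quadratic inequalities in $r$. The test $\psi_2$ rejects if it does so at some scale $M\in\{\lceil2/\tau\rceil,\lceil4/\tau\rceil,\lceil8/\tau\rceil,\dots\}$ for which $L>q$.

## 3. Level in Finite Samples

**Proposition 1.** *For every $n$ and all tuning parameters, both versions of $\psi_1$ reject with probability at most $\tau$ under every law in $\mathcal H(d,q)$. The test $\psi_2$ rejects with probability at most $\tau$ under every law in $\mathcal H(1,q)$.*

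The predictand may therefore have long memory, breaks, infinite variance or any form of heteroskedasticity. The same holds for $w_t$, subject to stationarity. Taking $d>1$ admits repeated and seasonal unit roots and cointegrated predictors.

## 4. Local Power

Validity alone is easy to obtain, so the substance of the construction lies in its power. We take $z_t=y_t$ and use a Gaussian benchmark with serial correlation in both equations.

Write $A=\operatorname{diag}(\rho_1,\dots,\rho_p)$ with $\rho_i=1-c_i/n^{\alpha_i}$. Following Pitarakis (2025), a predictor is stationary ($\mathcal C_1$) if $\alpha_i=0$ and $|1-c_i|<1$. It is nearly stationary ($\mathcal C_2$) if $0<\alpha_i<1$ and $c_i>0$, and nearly integrated ($\mathcal C_3$) if $\alpha_i=1$ and $c_i>0$.

**Assumptions B.** ***(B1)** For $t\ge1$, with $x_0=0$,*

$$\phi(B)(y_t-\mu)=\beta^\top x_{t-1}+\varepsilon_t,\qquad x_t=Ax_{t-1}+\pi\varepsilon_t+e_t. \tag{5}$$

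*The polynomial $\phi$ has degree $q_0$, satisfies $\phi(0)=1$ and has no zero in the closed unit disc. The $\varepsilon_t$ are i.i.d. $N(0,\sigma^2)$, and $y_t=\mu+\phi(B)^{-1}\varepsilon_t$ for $t\le0$.*

***(B2)** $\{e_t\}$ is a centered stationary Gaussian VARMA process, independent of $\{\varepsilon_t\}$, whose spectral density is positive definite at all frequencies.*

The case $\phi=1$ with i.i.d. $e_t$ is the textbook predictive regression. Both tests are invariant to the locations of $y_t$ and $x_t$.

Let $P_h$ be the law of (5) under the local alternative

$$\beta=D_n^{-1}h,\qquad D_n=\operatorname{diag}\big(n^{(1+\alpha_1)/2},\dots,n^{(1+\alpha_p)/2}\big).$$

Let $\xi_t=\sum_{s=1}^tA^{t-s}e_s$ be the part of the predictor driven by its own shocks, and put

$$\Gamma_n=D_n^{-1}\sum_{t=1}^nE[\xi_{t-1}\xi_{t-1}^\top]D_n^{-1},\qquad \lambda_n^2=h^\top\Gamma_nh/\sigma^2 .$$

### 4.1 Stationary and Nearly Stationary Predictors

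Let $\bar\alpha=\max_i\alpha_i<1$. The exponents may differ across predictors. Take a fixed $d\ge p$, any $q\ge q_0+d$, and tuning parameters satisfying

$$m\to\infty,\qquad \frac{\ell}{n^{\bar\alpha}\log n}\to\infty,\qquad \frac{m^3K\log^7n}{n}\to0,\qquad \kappa=\kappa_\tau+m^{-1/3}. \tag{6}$$

Here $\kappa_\tau^2$ is the $1-\tau$ quantile of $\chi^2_p$. For the one-sided version, $\kappa_\tau=\Phi^{-1}(1-\tau)$.

**Proposition 2.** *Under Assumptions B and (6), with $\bar\alpha<1$ and $h$ fixed,*

$$P_h(\psi_1\text{ rejects})=P\big(\chi_p^2(\lambda_n^2)>\kappa_\tau^2\big)+o(1),$$

*where $\lambda_n^2$ is the noncentrality parameter. For $h\ne0$, the one-sided version applied to the scalar predictor $h^\top D_n^{-1}x_t$ has power $\Phi(\lambda_n+\Phi^{-1}(\tau))+o(1)$.*

Setting $h=0$ shows that the test is asymptotically exact in the benchmark. The next result shows that the noncentrality cannot be improved.

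**Proposition 3.** *Let Assumptions B hold with $\bar\alpha<1$, $d\ge p$ and $q\ge q_0+d$. Any sequence of tests, randomized or not, whose size over $\mathcal H(d,q)$ is at most $\tau+o(1)$ has power at most $\Phi(\lambda_n+\Phi^{-1}(\tau))+o(1)$ under $P_h$.*

With one predictor, the one-sided test thus attains the envelope simultaneously for all $h>0$. With several predictors, the envelope is attained in any prescribed direction, and the omnibus test has the same noncentrality.

**Remark 3.** Let $p=1$, let $e_t$ be i.i.d., and let $\delta$ be the correlation between $\varepsilon_t$ and $\pi\varepsilon_t+e_t$. Then

$$\lambda_n^2=(1-\delta^2)\,\beta^2\sum_tE[x_{t-1}^2]/\sigma^2.$$

The factor $1-\delta^2$ is the exact price of leaving the serial dependence of $y_t$ unrestricted. The remaining share of the predictor is a distributed lag of $y_t$, so its predictive content cannot be told apart from serial correlation. The proof of Proposition 3 uses a single Gaussian null law. Finite sample validity over all of $\mathcal H(d,q)$ therefore costs nothing beyond asymptotic validity at that law.

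### 4.2 Nearly Integrated Predictors

**Proposition 4.** *Let Assumptions B hold with one predictor in $\mathcal C_3$, so that $\beta=h/n$. If $q\ge\max(q_0,1)$ and $q\log^4n/n\to0$, then*

$$\lim_{|h|\to\infty}\ \liminf_{n\to\infty}\ P_h(\psi_2\text{ rejects})=1 .$$

The rate is optimal because $P_h$ is contiguous to $P_0$ (Lemma 3).

For a scalar predictor, run $\psi_1$ at level $\tau-\epsilon$ and $\psi_2$ at level $\epsilon$, and reject if either rejects. This test has level $\tau$ over $\mathcal H(1,q)$ for every $n$. Without knowing the class of the predictor, it has power at the least squares rate in $\mathcal C_1$, $\mathcal C_2$ and $\mathcal C_3$. In the first two classes its one-sided form attains the envelope for level $\tau-\epsilon$.

## 5. Tuning Parameters and the Limits of Robustness

The choice $m=\lceil\log n\rceil$ and $q=\ell=\lceil n/\log^{12}n\rceil$ satisfies (6) for every $\bar\alpha<1$. No knowledge of the persistence is then needed, and the null allows a nearly proportional number of unrestricted feedback coefficients.

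Two questions remain. Could the bound on the feedback be dropped? Could the efficiency of Section 4.1 be extended to $\mathcal C_3$?

**Proposition 5.** *Let a test have level $\tau$ over $\mathcal H(d,q)$, with $z_t=y_t$.*

***(a)** If $q\ge n/2$, its power is at most $\tau$ against every law under which $(y_1,\dots,y_n)$ has a density.*

***(b)** In (5), let $p=1$, $\phi=1$, $e_t$ i.i.d. $N(0,\sigma_e^2)$ and $0\le\rho_1-\pi\beta\le1$. If $\vartheta=n|\beta|\sigma_e/\sigma\ge\tau$, its power is at most $3(\tau\vartheta^2)^{1/3}$.*

By (a), the feedback length allowed in Propositions 2 and 4 is maximal up to logarithmic factors. By (b), power one half in $\mathcal C_3$ requires $\vartheta\ge(216\tau)^{-1/2}$. When $\pi=0$, the classical $t$-test needs only $\vartheta$ of order $\sqrt{\log(1/\tau)}$. At small levels, a loss of power near the unit root is therefore unavoidable.

## 6. Conclusions

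Predictability can be tested with finite sample level under unknown persistence, long linear feedback and unrestricted serial dependence. This can be done at the least squares rate in all three persistence classes, and efficiently in the first two.

The results have limits. Assumptions A exclude unknown nonlinear feedback and volatility shared by $w_t$ and $y_t$, so they do not nest the conditions of Pitarakis (2025). The power results are local and Gaussian, and Proposition 4 concerns one predictor. The constants were chosen for short proofs. We report no simulations, and the tests as stated will be conservative unless $n$ is very large.

## Appendix: Proofs

Throughout, $C$ denotes constants that do not depend on $n$, and $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 1.** *(i) If $\{I_j\}$ is a stationary sequence of zeros and ones, then $P(I_0=1,\ \sum_{j=0}^{m-1}I_j\le\tau m)\le\tau$.*

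*(ii) If $\{R_s\}$ is a stationary real sequence, then $P(R_0>R_s\text{ for all }0<|s|\le M)\le1/(M+1)$.*

*Proof.* (i) Call $j$ marked if $I_j=1$ and $\sum_{i=j}^{j+m-1}I_i\le\tau m$. If $j$ is the first marked index in $\{0,\dots,m-1\}$, all marked indices of that set lie in $[j,j+m-1]$ and carry a one. Hence there are at most $\tau m$ of them. Now take expectations.

(ii) This is the argument of Harris (2020). Among $M+1$ consecutive indices at most one can have the stated property. ∎

**PROOF OF PROPOSITION 1.** Condition on $z_1,\dots,z_n$, which fixes $\hat\varepsilon_t$ and $\hat g_t$. Define the real polynomial

$$F(\zeta)=\prod_{i=1}^d\Big(1-\frac1m\sum_{l=1}^m(r_i\zeta)^{l\ell}\Big).$$

Its $i$th factor is divisible by $1-r_i\zeta$. Thus $F=a\,F_1$ for a real polynomial $F_1$ of degree at most $dm\ell$. For $j\in\mathbb Z$ put

$$\tilde T_j=\sum_{t\in\mathcal I}\hat\varepsilon_t\,(F_1(B)w)_{t-1-j\ell}.$$

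By (A2) this sequence is stationary.

For $1\le s\le K-q$, (A1) and the normal equations give $\sum_t\hat\varepsilon_t(a(B)x)_{t-s}=\sum_t\hat\varepsilon_tw_{t-s}$. When $0\le j<2m$, every lag occurring in $\tilde T_j$ lies in that range. For such $j$,

$$\tilde T_j=\sum_t\hat\varepsilon_t(F(B)x)_{t-1-j\ell}=\Big[\prod_{i=1}^d(1-\mathcal R_i)T\Big]_j,\qquad (\mathcal R_iT)_j=\frac1m\sum_{l=1}^mr_i^{l\ell}T_{j+l}.$$

Each operator $1-\mathcal R_i$ at most doubles the maximum norm of a sequence, and

$$\prod_{i=1}^d(1-\mathcal R_i)-1=-\sum_{i=1}^d\prod_{k<i}(1-\mathcal R_k)\,\mathcal R_i .$$

By the maximum modulus principle, $\|(\mathcal R_iS)_j\|\le\eta_2/(2^d-1)$ for $0\le j\le J-m$. Hence $\tilde S_j=\hat\Omega^{-1/2}\tilde T_j$ satisfies

$$\|\tilde S_j-S_j\|\le\eta_2\qquad(0\le j<2m). \tag{7}$$

Let $\tilde\Omega_j=m^{-1}\sum_{l=1}^m\tilde T_{j+l}\tilde T_{j+l}^\top$ and $W_j=(\tilde T_j^\top\tilde\Omega_j^{-1}\tilde T_j)^{1/2}$, with $W_j=0$ if $\tilde\Omega_j$ is singular. The sequence $\{W_j\}$ is stationary, and it is unchanged when $\tilde T$ is replaced by $\tilde S$.

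Suppose $\eta<1$ and $0\le j<m$. For a unit vector $\iota$, the root mean square of $\iota^\top S_{j+l}$ over $1\le l\le m$ lies in $[1-\eta_1,1+\eta_1]$. By (7), that of $\iota^\top\tilde S_{j+l}$ lies in $[1-\eta,1+\eta]$. Therefore

$$\frac{\|S_j\|-\eta}{1+\eta}\le W_j\le\frac{\|S_j\|+\eta}{1-\eta}.$$

Rejection by (3) thus implies $W_0>\kappa$ and $\#\{0\le j<m:W_j>\kappa\}\le\tau m$. By Lemma 1(i) this has probability at most $\tau$. For the one-sided version, use $W_j=\tilde T_j/\tilde\Omega_j^{1/2}$ and the same two implications.

For $\psi_2$, (A1) and the normal equations give $V_s(r_1)=\sum_t\hat g_tw_{t-3sL}$ for $|s|\le M$. The right side is stationary in $s$. By Lemma 1(ii), scale $M$ rejects with probability at most $1/(M+1)$. These bounds sum to at most $\tau$. ∎

The power calculations need control of a very long autoregression, uniformly over frequencies. For a finitely supported sequence $f$, write $\hat f(\omega)=\sum_jf_je^{ij\omega}$ and $\|f\|_*=\sup_\omega|\hat f(\omega)|$. For matrices, $\|\cdot\|_*$ is the induced operator norm. We use three standard facts.

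- Convolution is submultiplicative in $\|\cdot\|_*$.
- Restriction to an interval of length at most $n$ has norm at most $C\log n$, by the bound on the Dirichlet kernel.
- By Bernstein's inequality, the supremum of a trigonometric polynomial of degree at most $n$, with values in a normed space, is at most twice its maximum over a grid of $Cn$ points.

**Lemma 2.** *Let $\{y_t\}$ be centered, stationary and Gaussian with bounded spectral density. Let $\mathcal I$ be an interval with $|\mathcal I|\ge n/C$. Let $\mathcal L\subset[-n,n]$ be a union of a bounded number of intervals, with $\mathcal I-\mathcal L\subset[1,n]$. Let $\hat G$ be the sample covariance matrix of $(y_{t-j})_{j\in\mathcal L}$ over $t\in\mathcal I$, and $G$ its population counterpart. Then*

$$\|\hat G-G\|\le\|\hat G-G\|_*=O_p\big(\sqrt{|\mathcal L|/n}\,\log^2n\big).$$

*Proof.* The first inequality holds because the spectral norm of a symmetric matrix is its spectral radius. For any matrix $E$, Fourier inversion gives

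$$\|E\|_*\le\sup_\omega\frac1{2\pi}\int_{-\pi}^{\pi}|\hat E(\omega,\omega')|\,d\omega',\qquad \hat E(\omega,\omega')=\sum_{j,k}E_{jk}e^{ij\omega-ik\omega'}. \tag{8}$$

Put $\Delta(\omega)=\min\{|\mathcal L|,1/\operatorname{dist}(\omega,2\pi\mathbb Z)\}$, whose integral over a period is at most $C\log n$.

First let $E$ be the uncentered second moment matrix minus $G$. Then $|\mathcal I|\hat E$ is a centered quadratic form in $y$, in which the coefficient of $y_ay_b$ is

$$\sum_{t\in\mathcal I}1_{\mathcal L}(t-a)1_{\mathcal L}(t-b)\,e^{i(t-a)\omega-i(t-b)\omega'}.$$

This is a geometric sum over a bounded number of intervals, so its modulus is at most $C\Delta(\omega-\omega')$. It vanishes unless $a\in[1,n]$ and $a-b\in\mathcal L-\mathcal L$, which leaves at most $Cn|\mathcal L|$ pairs. As the spectral density is bounded, $\hat E$ has $L^2$ norm at most $C\sqrt{|\mathcal L|/n}\,\Delta(\omega-\omega')$.

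For $s\ge2$, a centered Gaussian quadratic form has $L^s$ norm at most $s-1$ times its $L^2$ norm (Janson, 1997, Theorem 5.10). By Minkowski's inequality, the integral in (8) has $L^s$ norm at most $Cs\sqrt{|\mathcal L|/n}\log n$. Maximizing over the grid with $s=\log n$ gives the claimed order.

Centering subtracts $\bar y\bar y^\top$, where $\bar y$ is the vector of sample means. By the same geometric sum, its transform at $\omega$ is Gaussian with standard deviation at most $C\Delta(\omega)/\sqrt n$. The supremum of the transform is thus $O_p(|\mathcal L|\sqrt{\log n/n})$, and its $L^1$ norm is $O_p(\log n/\sqrt n)$. By (8), $\|\bar y\bar y^\top\|_*=O_p(|\mathcal L|\log^{3/2}n/n)$, which is within the bound. ∎

From now on we adjoin the presample values of $y$ to the data. Define the following functions of the data:

$$\varepsilon_t^0=\phi(B)(y_t-\mu),\qquad e_t^0=x_t-Ax_{t-1}-\pi\varepsilon_t^0.$$

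Under $P_h$ they equal $\varepsilon_t+b_t$ and $e_t-\pi b_t$, where $b_t=\beta^\top x_{t-1}$. With $k_i=n^{\alpha_i}$ we have $Ex_{it}^2\le Ck_i$, so $E\|b\|^2\le C$ for fixed $h$.

**Lemma 3.** *Under Assumptions B, $P_h$ is contiguous to $P_0$ in all three persistence classes.*

*Proof.* Stack $(\varepsilon_t,e_t^\top)^\top$, $1\le t\le n$, into $\upsilon$, and $(1,-\pi^\top)^\top b_t$ into $\varsigma$. Write the covariance matrix of $\upsilon$ as $\Lambda\Lambda^\top$ with $\Lambda$ lower triangular. By (B2), $\|\Lambda^{-1}\|\le C$. The map $\upsilon\mapsto\upsilon+\varsigma$ is linear and unit triangular, so

$$\log\frac{dP_h}{dP_0}=\tfrac12\|\Lambda^{-1}(\upsilon+\varsigma)\|^2-\tfrac12\|\Lambda^{-1}\upsilon\|^2 .$$

Under $P_h$, $\Lambda^{-1}\upsilon$ has independent standard normal entries and $\Lambda^{-1}\varsigma$ is predictable. The Kullback–Leibler divergence is therefore $\frac12E\|\Lambda^{-1}\varsigma\|^2\le C$. It follows that $P_h(\mathcal E)\log(1/P_0(\mathcal E))\le C+\log2$ for every event $\mathcal E$, which is contiguity. ∎

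We also use the following consequence of Isserlis' formula. For centered jointly Gaussian vectors $X,Y$ with covariance matrices $\Sigma_X,\Sigma_Y$,

$$\operatorname{Var}(X^\top Y)\le2\|\Sigma_X\|_F\|\Sigma_Y\|_F. \tag{9}$$

**PROOF OF PROPOSITION 2.** Steps 1 to 4 are under $P_0$. There $y$ is a stationary autoregression independent of $\xi$, and $x_t=\xi_t+x_t^\varepsilon$ with $x_t^\varepsilon=\sum_{s=1}^tA^{t-s}\pi\varepsilon_s$.

*Step 1: the long autoregression.* Let $\theta\in\mathbb R^K$ be the estimation error in the slopes. Then $\theta=\hat G_K^{-1}\hat s$, where $\hat G_K$ is the sample covariance matrix of the $K$ lags and $\hat s$ holds their sample covariances with $\varepsilon_t$.

Apply Lemma 2 with $\mathcal L=\{0,\dots,K\}$. The vector $\hat s$ consists of the last $K$ entries of $\hat G-G$ applied to the coefficient vector of $\phi$. Deleting one entry at most doubles $\|\cdot\|_*$, so $\|\hat s\|_*=O_p(\sqrt{K/n}\log^2n)$.

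Writing out the Gaussian density of an autoregression shows that $\sigma^2G_K^{-1}$ is the banded Toeplitz matrix with symbol $|\phi|^2$, apart from two fixed corner blocks of size $q_0$. Hence $\|G_K^{-1}\|_*\le C$. Lemma 2 and a Neumann series give $\|\hat G_K^{-1}\|_*=O_p(1)$. Thus $\|\theta\|_*=O_p(\sqrt{K/n}\log^2n)$.

On $\mathcal I$ we have $\hat\varepsilon_t=\varepsilon_t-\bar\varepsilon-(f_t-\bar f)$, where $f_t=\sum_j\theta_j(y_{t-j}-\mu)$ and bars denote means over $\mathcal I$. The sequence $f$ is the restriction to $\mathcal I$ of the convolution of $\theta$ with $(y_t-\mu)_{1\le t\le n}$. The latter has norm $O_p(\sqrt{n\log n})$, by a Gaussian maximal inequality on the grid. Therefore

$$\|f-\bar f\|_*\le2\|f\|_*=O_p(\sqrt K\log^{7/2}n). \tag{10}$$

*Step 2: removal of the feedback.* For $s=1+j\ell$ with $0\le j\le J$,

$$x^\varepsilon_{t-s}=\sum_{i<\ell}A^i\pi\varepsilon_{t-s-i}+A^\ell x^\varepsilon_{t-s-\ell}.$$

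The sum is a combination of the regressors, so it is orthogonal to $\hat\varepsilon$. By (6), $\|A^\ell\|$ is smaller than any power of $1/n$. The contribution of $x^\varepsilon$ to $T_j$ is thus $o_p(n^{-1})$, uniformly in $j$.

For fixed weights $\gamma_t$ on $\mathcal I$, (B2) and Parseval's identity give

$$\operatorname{Var}\Big(\sum_t\gamma_t\xi_{i,t-s}\Big)\le C\int_{-\pi}^{\pi}\frac{|\hat\gamma(\omega)|^2}{|1-\rho_ie^{i\omega}|^2}\,d\omega\le C\min\{k_i\|\gamma\|_*^2,\ k_i^2\|\gamma\|^2\}.$$

Condition on $y$. Apply the first bound to $f-\bar f$, and the second to the constant sequence $\bar\varepsilon$, whose Euclidean norm is $O_p(1)$. Use (10) and $k_i\le K$, and sum the variances over $j$. This gives

$$\max_{j\le J}\|D_n^{-1}T_j-U_j\|=O_p\big(\sqrt{mK\log^7n/n}\big)=o_p(m^{-1/2}),\qquad U_j=D_n^{-1}\sum_{t\in\mathcal I}\varepsilon_t\xi_{t-1-j\ell}. \tag{11}$$

*Step 3: the joint law of the placebos.* Given $\xi$, the stacked vector $U$ is Gaussian. Its covariance matrix $\Sigma$ has blocks $\sigma^2D_n^{-1}\sum_t\xi_{t-1-j\ell}\xi_{t-1-j'\ell}^\top D_n^{-1}$. Let $\Sigma_0=\sigma^2I_{J+1}\otimes\Gamma_n$.

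The spectral density of $e$ is bounded above and below by positive multiples of $I_p$. Hence the eigenvalues of $\Gamma_n$ are bounded away from zero and infinity.

The covariance matrix of $(\xi_{it})_{t\le n}$ has trace at most $Cnk_i$ and spectral norm at most $Ck_i^2$. Its squared Frobenius norm is thus at most $Cnk_i^3$, and the same holds for $x^\varepsilon$. By (9), each entry of $\Sigma$ has variance at most $Cn^{\bar\alpha-1}$.

The means of the diagonal blocks are $\sigma^2\Gamma_n+O(K/n)$. The means of the other blocks are smaller than any power of $1/n$, by (6) and the geometric decay of the autocovariances of $e$. Hence $\|\Sigma-\Sigma_0\|_F=O_p(m\sqrt{K/n})=o_p(m^{-1/2})$.

Write $U=\Sigma^{1/2}\nu$ with $\nu$ standard normal and independent of $\xi$. Since $\|\Sigma^{1/2}-\Sigma_0^{1/2}\|_F\le C\|\Sigma-\Sigma_0\|_F$, (11) yields

$$\max_{j\le J}\big\|(\sigma^2\Gamma_n)^{-1/2}D_n^{-1}T_j-\nu_j\big\|=o_p(m^{-1/2}),\qquad \nu_j\ \text{i.i.d. }N(0,I_p). \tag{12}$$

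*Step 4: the correction is negligible.* The test is invariant to nonsingular linear maps of the $T_j$, so we may use the normalization in (12). Kolmogorov's inequality gives $\hat\Omega=I_p+O_p(m^{-1/2})$ and $\eta_1=O_p(m^{-1/2})$. A Gaussian maximal inequality over $j$ and a grid of $\zeta$ gives $\eta_2=O_p(\sqrt{\log m/m})$. Also $\max_j\|S_j-\nu_j\|=O_p(\sqrt{\log m/m})$.

With probability tending to one, the count in (3) is therefore at most

$$\#\{0\le j<m:\|\nu_j\|>\kappa_\tau+m^{-1/3}/2\}.$$

This binomial variable has mean at most $\tau m-m^{2/3}/C$ and standard deviation at most $\sqrt m$. The second condition in (3) thus holds with probability tending to one. Outside an event of vanishing probability, the test rejects exactly when

$$\Big\|(\sigma^2\Gamma_n)^{-1/2}D_n^{-1}\sum_{t\in\mathcal I}\varepsilon_t^0\xi_{t-1}^0\Big\|>\kappa_\tau+o_p(1),\qquad \xi_t^0=\sum_{s=1}^tA^{t-s}e_s^0. \tag{13}$$

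*Step 5: the alternative.* By Lemma 3, the same description holds under $P_h$. There $\varepsilon^0=\varepsilon+b$ and $\xi^0=\xi-\xi^b$, with $\xi_t^b=\sum_{s=1}^tA^{t-s}\pi b_s$. The joint law of $(\varepsilon,\xi,x)$ does not depend on $h$.

Young's inequality gives $E\sum_t(\xi_{it}^b)^2\le Ck_i^2$. Hence $\sum_t\varepsilon_t\xi^b_{i,t-1}$, a martingale, and $\sum_tb_t\xi^b_{i,t-1}$ are both $O_p(k_i)=o_p(\sqrt{nk_i})$. By (9) and the independence of $\xi$ and $x^\varepsilon$,

$$D_n^{-1}\sum_{t\in\mathcal I}\xi_{t-1}b_t=\Gamma_nh+o_p(1).$$

The vector in (13) is therefore $\nu_0+\Gamma_n^{1/2}h/\sigma+o_p(1)$, which proves the first claim.

For the second claim, the statistics are $h^\top D_n^{-1}T_j$. Steps 4 and 5 apply to them with signs retained, and the limiting shift is $h^\top\Gamma_nh/(\sigma^2h^\top\Gamma_nh)^{1/2}=\lambda_n$. ∎

**PROOF OF PROPOSITION 3.** Put $A_\beta=A-\pi\beta^\top$. Under $P_h$,

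$$x_t=A_\beta x_{t-1}+\pi\varepsilon_t^0+e_t. \tag{14}$$

Thus $x_t=\chi_t+\xi_t^\beta$, where $\chi_t=\sum_{s=1}^tA_\beta^{t-s}\pi\varepsilon_s^0$ is a function of current and past $y$, and $\xi_t^\beta=\sum_{s=1}^tA_\beta^{t-s}e_s$.

Let $\varepsilon_t^*=\varepsilon_t^0-\beta^\top\chi_{t-1}$. Given the presample, $y\mapsto\varepsilon^*$ is a bijection. Under $P_h$ and given $e$, the $\varepsilon_t^*$ are independent $N(\beta^\top\xi^\beta_{t-1},\sigma^2)$.

Define $Q$ by retaining (14) and the laws of $e$ and the presample, but making the $\varepsilon_t^*$ i.i.d. $N(0,\sigma^2)$ and independent of both. Under $Q$, $y$ is independent of $e$. Next,

$$\delta_n=\sum_{j\ge0}|\beta^\top A^j\pi|=O(n^{(\bar\alpha-1)/2})\to0,$$

$$\det(I_p-A_\beta\zeta)=\det(I_p-A\zeta)\,\{1+\zeta\beta^\top(I_p-A\zeta)^{-1}\pi\}.$$

For large $n$ this determinant has no zero in the closed unit disc. Multiplying (14) by the adjugate shows that $Q\in\mathcal H(d,q)$.

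Given $e$, testing $Q$ against $P_h$ is a Gaussian shift problem with noncentrality $\hat\lambda=\|\beta^\top\xi^\beta\|/\sigma$, the norm being over times $0,\dots,n-1$. We have

$$\xi_t^\beta=\xi_t-\sum_{s=1}^tA^{t-s}\pi\beta^\top\xi_{s-1}^\beta.$$

Young's inequality then gives $\|\beta^\top\xi^\beta-\beta^\top\xi\|\le\delta_n\|\beta^\top\xi^\beta\|$. By (9), $\|\beta^\top\xi\|^2=\sigma^2\lambda_n^2+o_p(1)$. Hence $\hat\lambda-\lambda_n=o_p(1)$.

Let $\tau(e)$ be the conditional rejection probability under $Q$. By the Neyman–Pearson lemma, the conditional power is at most $\Phi(\hat\lambda+\Phi^{-1}(\tau(e)))$. This function is uniformly Lipschitz in $\hat\lambda$, and increasing and concave in $\tau(e)$. Jensen's inequality and $E\tau(e)\le\tau+o(1)$ complete the proof. ∎

**PROOF OF PROPOSITION 4.** Fix a scale $M$. It is used by the test for all large $n$.

*Step 1: the residualization is negligible.* Work under $P_0$. Each coordinate of $g$ sums to zero. Its inner product with any lag of $y-\mu$ is a sum of boundedly many products of block sums, and so has second moment at most $Cn^2$.

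There are at most $Cq$ regressors. By Lemma 2, the smallest eigenvalue of their centered Gram matrix is at least $n/C$ with probability tending to one. Hence $\|\hat g-g\|^2=O_p(qn)=o_p(n^2)$.

Since $e$ is independent of $y$ and has bounded spectral density, and $\|x\|=O_p(n)$,

$$\sum_t(\hat g_t-g_t)e^0_{t-3sL}=o_p(n),\qquad \sum_t(\hat g_t-g_t)\frac{x_{t-3sL-1}}{n}=o_p(n). \tag{15}$$

By Lemma 3, (15) also holds under $P_h$.

*Step 2: the limit in $n$.* Under $P_h$,

$$x_t-rx_{t-1}=\pi\varepsilon_t^0+e_t+\gamma\,x_{t-1}/n,\qquad \gamma=n(\rho_1-r)-\pi h.$$

The first term is annihilated by $\hat g$ at each shift used. By (15), $V_s(r)=n\mathbf V_s(1,\gamma)^\top$, where the $2\times2$ matrices $\mathbf V_s$ do not depend on $r$ and

$$\mathbf V_s=\frac1n\sum_{j\in\mathcal J}(\nabla_jy,\nabla_{j+1}y)^\top\big(\nabla_{j-3s}e,\ n^{-1}\nabla_{j-3s}Bx\big)+o_p(1).$$

By the functional central limit theorem, the normalized partial sums of $(\varepsilon_t,e_t)$ converge to independent Brownian motions $(W^\varepsilon,W^e)$. Their variances are $\sigma^2$ and $\omega_e>0$. Jointly, $n^{-1/2}x_{\lfloor n\cdot\rfloor}$ converges to the solution of

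$$dX=-c_1X\,dt+dW^v,\qquad W^v=\pi W^\varepsilon+W^e,$$

where $W^v$ has variance $\omega_v=\pi^2\sigma^2+\omega_e$. The normalized partial sums of $y_t-\mu$ converge to $\phi(1)^{-1}(h\int_0^\cdot X+W^\varepsilon)$.

Let $\mathsf h_j$ be $1$ on $((j-1)/N,j/N]$, $-1$ on the preceding interval of length $1/N$, and $0$ elsewhere. Put $\mathsf x_j=N^{3/2}\int\mathsf h_jX\,dt$ and $\mathsf w_j=N^{1/2}\int\mathsf h_j\,dW^e$. Jointly in $s$,

$$N\phi(1)\,\mathbf V_s\operatorname{diag}(1,N)\Rightarrow h\,\mathbf C_s+\mathbf C_s',\qquad 
\mathbf C_s=\frac1N\sum_{j\in\mathcal J}(\mathsf x_j,\mathsf x_{j+1})^\top(\mathsf w_{j-3s},\mathsf x_{j-3s}).$$

Neither $\mathbf C_s$ nor $\mathbf C_s'$ depends on $h$.

The test rejects if the smallest singular value of $\mathbf V_0\operatorname{diag}(1,N)$ exceeds $\|\mathbf V_s\operatorname{diag}(1,N)\|$ for all $0<|s|\le M$. This condition is open and scale invariant. By the portmanteau theorem and Fatou's lemma,

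$$\liminf_{|h|\to\infty}\liminf_{n\to\infty}P_h(\psi_2\text{ rejects})\ge P\Big(\sigma_{\min}(\mathbf C_0)>\max_{0<|s|\le M}\|\mathbf C_s\|\Big). \tag{16}$$

*Step 3: the limit in $M$.* Replacing $X$ by $W^v$ changes each $\mathsf x_j$ by at most $c_1N^{-1/2}\sup|X|$. By the Cauchy–Schwarz inequality, it changes $\mathbf C_s$ by $O_p(N^{-1/2})$, uniformly in $s$.

After this replacement, rescale time so that blocks have unit length. Then $\mathsf x_j$ is the integral against $dW^v$ of the tent function of height one on $[j-2,j]$. Also $\mathsf w_j$ is the increment of $W^e$ over $[j-1,j]$ minus that over $[j-2,j-1]$.

For $s\ne0$ the two factors in each summand involve disjoint intervals, so $E\mathbf C_s=0$. Direct integration gives

$$E\mathbf C_0=\frac{|\mathcal J|}{N}\begin{pmatrix}0&2\omega_v/3\\ \omega_e/2&\omega_v/6\end{pmatrix}.$$

The displayed matrix is nonsingular, and $|\mathcal J|/N\to1$. The sequences $\mathsf x_j$ and $\mathsf w_j$ are one-dependent, so by (9) every entry of every $\mathbf C_s$ has variance at most $C/N$, with $C$ free of $M$. Since $M/N\to0$, Chebyshev's inequality and a union bound show that the right side of (16) tends to one as $M\to\infty$. The left side does not depend on $M$, so it equals one. ∎

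**PROOF OF PROPOSITION 5.** (a) If $q\ge n$, (A1) is vacuous. Otherwise the Toeplitz matrix $(y_{t-i})$, $q<t\le n$, $0\le i\le q$, has at least as many columns as rows. It has full row rank for almost every $y$, because its leading square minor is a nonzero polynomial.

For such $y$ and any $x$, (A1) can be solved for the $\Pi_i$ with $a=1$ and $w=0$. The point mass at $(x,y)$ then belongs to $\mathcal H(d,q)$. The rejection probability at that sample point is therefore at most $\tau$.

(b) Use (14) and write $\rho=\rho_1-\pi\beta$. Draw $(y,e)$ from the alternative and let $e'_t=e_{t-s}$, with indices modulo $n$. Rebuild $x$ from (14) with $e'$ in place of $e$, and call the resulting law $P^{(s)}$. If $s$ is uniform on $\{0,\dots,n-1\}$, the periodic extension of $e'$ is stationary given $y$. Hence

$$\frac1n\sum_{s=0}^{n-1}P^{(s)}(\text{reject})\le\tau. \tag{17}$$

For every $s$, $e'$ is i.i.d. Let $\xi'_t=\sum_{i=1}^t\rho^{t-i}e_i'$. Given $e'$, the variables $\varepsilon_t^*$ from the proof of Proposition 3 are independent normal with variance $\sigma^2$. Their means are $\beta\xi'_{t-1}$ under $P^{(0)}$ and $\beta\xi^\beta_{t-1}$ under $P^{(s)}$.

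For $t+s\le n$ we have $\xi_t^\beta=\xi'_{t+s}-\rho^t\xi'_s$. Since $0\le\rho\le1$,

$$E(\xi'_{t+s}-\xi'_t)^2\le2s\sigma_e^2,\qquad E(\xi_s')^2\le s\sigma_e^2.$$

Thus $E(\xi_t^\beta-\xi'_t)^2\le6s\sigma_e^2$. Each of the at most $s$ remaining terms is bounded by $4n\sigma_e^2$. The Kullback–Leibler divergence between $P^{(0)}$ and $P^{(s)}$ is therefore at most $10ns\sigma_e^2\beta^2/(2\sigma^2)=5\vartheta^2s/n$.

Let $\epsilon\in(0,1]$. At least $\epsilon n$ shifts satisfy $s\le\epsilon n$, and by (17) one of them has $P^{(s)}(\text{reject})\le\tau/\epsilon$. Pinsker's inequality bounds the power by $\tau/\epsilon+1.6\,\vartheta\sqrt\epsilon$. Take $\epsilon=(\tau/\vartheta)^{2/3}$. ∎
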